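# The Limits of Norm Contraction for Colorings on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efthymiou, Galanis, Hayes, Štefankovič and Vigoda (2019) proved strong spatial mixing for $q$-colorings of the $d$-ary tree by showing that one level of belief propagation contracts in $L^2$. Their argument stops at $q/d=\alpha^\star\approx1.5897$. We show that this constant is exact. One-level contraction holds in $L^2$ for $q\ge\alpha^\star d+O(1)$, and it fails in every norm for $d+2\le q\le\alpha^\star d-O(1)$. For contraction over $k\ge2$ levels in the best norm, the threshold for $q/d$ at large degree is $1+\Theta(\log k/k)$. Our constructions also give a lower bound for the model itself. For $q\ge d+2$ and all sufficiently large heights, fixing the colors of internal vertices can increase the worst-case influence of the leaves on the root by a factor $\Omega((q/(q-d))^{1/7})$. At $q=d+2$ this factor is polynomial in the degree.

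## 1 Introduction

Take two boundary conditions for random $q$-colorings of the $d$-ary tree that disagree only far below the root. Must the two marginals at the root be closer together than the two marginals at some child? If so, by a fixed factor and in some norm, then induction shows that the disagreements have exponentially small influence. Since the boundary conditions may also fix vertices near the root, on which they agree, this proves *strong spatial mixing* (SSM). SSM is the property behind correlation-decay algorithms such as that of Weitz [10].

Without agreements near the root, the corresponding property is *weak spatial mixing* (WSM), which Jonasson [7] proved for $q\ge d+2$. Ge and Štefankovič [5] proved SSM for $q\ge 1+\lceil1.764d\rceil$ by a one-level contraction in $L^1$. Efthymiou, Galanis, Hayes, Štefankovič and Vigoda [4] moved to $L^2$. Their proof works when $q/d$ exceeds the root $\alpha^\star\approx1.5897$ of $\Phi(\alpha)=1$, where
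$$\Phi(\alpha):=\frac1\alpha\exp\Big(\frac1\alpha-\theta(\alpha)\Big),\qquad \theta(\alpha):=\frac1{\alpha-1+e^{1/(\alpha-1)}}.$$

Chen, Liu, Mani and Moitra [2] later reached $q\ge d+4$ by applying a nonlinear potential to the marginals and adding local weights. Bencs, Berrekkal and Regts [1] took a related approach to the Potts model. A proof of SSM for $q\ge d+2$ has been announced by D'Ambrosio, as reported in [3].

These advances leave two questions about [4]. First, is $\alpha^\star$ an artifact of the estimates, which a better norm or a few more levels would remove? Second, [4] mentions the intuition that agreements should only reduce the influence of the leaves. Is this true for the worst-case influence, at least up to an absolute constant? We answer both questions in the negative.

**Theorem 1** (Informal version of Theorems 3, 4 and 6)**.** *Let $d\ge2$ and $q\ge d+2$.*

1. *The threshold for one-level contraction in the best norm is $q=\alpha^\star d+O(1)$.*
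2. *For $k\ge 2$, the threshold for $k$-level contraction in the best norm is $q/d=1+\Theta(\log k/k)$ as $d\to\infty$.*
3. *At all sufficiently large heights, agreements can multiply the worst-case influence of the leaves by $\Omega((q/(q-d))^{1/7})$.*

Thus no argument with a fixed norm and a bounded number of levels can approach the WSM threshold, and some further device, such as the potential of [2], is necessary. The third statement does not depend on any proof method. It bounds from below the decay function in every SSM theorem for colorings of trees. We do not claim that the exponent $1/7$ is optimal.

We know of no earlier lower bounds of these kinds for colorings. For the ferromagnetic Ising model with a field, agreements can destroy correlation decay by offsetting the field [9, Appendix B]. A different obstruction for multi-spin systems, concerning reductions from graphs to trees, is given in [8].

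Section 2 contains the formal statements. Section 3 describes the constructions and derives Theorems 4 and 6 from four lemmas, which are proved in Sections 4–6. Section 7 proves Theorem 3.

## 2 Definitions

Throughout, $d\ge2$ and $q\ge d+2$, and we put
$$s:=q-d,\qquad \varepsilon:=s/q,\qquad \lambda:=d/(q-1).$$
Note that $\varepsilon/2\le1-\lambda\le\varepsilon$. All implied constants are absolute.

An *instance* consists of a finite complete $d$-ary tree with root $\rho$, a set $\Lambda$ of *frozen* vertices, and two assignments $\eta,\eta':\Lambda\to[q]$ that extend to proper colorings. Let $\Delta\subseteq\Lambda$ be the set where they differ. For a vertex $v$, let $\pi_v$ be the marginal at $v$ of a uniform proper coloring of the subtree rooted at $v$, conditioned on the part of $\eta$ in that subtree. Define $\pi'_v$ likewise from $\eta'$.

**Definition 2.** For a norm $N$ on $\mathbb R^q$ and $k\ge1$, let $\kappa_k(N)$ be the least $\kappa$ such that
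$$N(\pi_\rho-\pi'_\rho)\le\kappa\max_{v:\ \mathrm{dist}(\rho,v)=k}N(\pi_v-\pi'_v)$$
for all instances with $\Delta\ne\emptyset$ and $\mathrm{dist}(\rho,\Delta)\ge k+2$. We say that $N$ *contracts in $k$ levels* if $\kappa_k(N)<1$.

The norm may depend on $q$, $d$ and $k$. Applying the definition to subtrees gives $\kappa_{k+k'}(N)\le\kappa_k(N)\kappa_{k'}(N)$. In this language, [4, Theorem 4] says that $\kappa_1(L^2)$ is bounded away from $1$ when $q\ge1.59d+O(1)$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $q\ge d+2$:*

*(a) every norm $N$ satisfies $\kappa_1(N)\ge e^{-C/d}\,\Phi(q/d)$;*

*(b) if $q\ge3d/2$, then $\kappa_1(L^2)\le e^{C/d}\,\Phi(q/d)$.*

*Consequently, for an absolute constant $\beta$, no norm contracts in one level when $d+2\le q\le\alpha^\star d-\beta$, while $L^2$ does when $q\ge\alpha^\star d+\beta$.*

Let $\alpha_k$ be the infimum of those $\alpha>1$ such that, for all large $d$ and all $q\ge\alpha d$, some norm contracts in $k$ levels. Theorem 3 gives $\alpha_1=\alpha^\star$.

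**Theorem 4.** *There are absolute constants $c_0,C>0$ such that, whenever $d+2\le q\le2d$:*

*(a) if some norm contracts in $k$ levels, then $k\ge c_0\,\varepsilon^{-1}\ln(1/\varepsilon)$;*

*(b) if $q\ge d+12$ and $k\ge C\varepsilon^{-1}\ln(1/\varepsilon)$, then $L^2$ contracts in $k$ levels.*

*Consequently, $\alpha_k=1+\Theta(\ln k/k)$ for $k\ge2$.*

Both lower bounds remain valid if $k+2$ in Definition 2 is replaced by any larger distance.

**Definition 5.** Consider instances of height $\ell$. Let $I_{\rm w}(\ell)$ be the maximum of $\|\pi_\rho-\pi_\rho'\|_\infty$ over those in which $\Lambda$ consists of leaves. Let $I_{\rm s}(\ell)$ be the maximum over those in which $\Delta$ consists of leaves.

Neither maximum changes if all leaves are required to be frozen, since we may condition on the colors of the remaining leaves. Every SSM decay function $\zeta$ in the sense of [4, Definition 2] satisfies $\zeta(\ell)\ge I_{\rm s}(\ell)$.

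**Theorem 6.** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for all $q\ge d+2$ and all $\ell$ sufficiently large in terms of $q$ and $d$,*
$$I_{\rm s}(\ell)\ge c_0\,\varepsilon^{-1/7}\,I_{\rm w}(\ell).$$
*If $\varepsilon\le\varepsilon_0$, then for such $\ell$ we also have $I_{\rm w}(\ell)=\Theta(\sqrt\varepsilon\,\lambda^\ell/q)$.*

## 3 Proof Approach

The *list* $L$ of a non-frozen vertex is the set of colors not used by its frozen children. If the vertex has $t$ non-frozen children, then $|L|\ge t+s$. If their marginals are $x_1,\dots,x_t$, then its own marginal is given by the belief propagation (BP) equation
$$x(c)=\frac{\mathbf 1_L(c)}Z\prod_{i=1}^t(1-x_i(c)),\qquad Z=\sum_{c\in L}\prod_{i=1}^t(1-x_i(c)).\tag{1}$$

**Observation 7.** *Let $x_1,\dots,x_t$ be probability vectors and let $n=|L|\ge t+s$. Then $Z\ge s$, so the entries of $x$ are at most $1/s$. If the entries of each $x_i$ are at most $M_i\le1/2$, then*
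$$Z\ge n\exp\Big(-\frac1n\sum_i(1+M_i)\Big)\ge\frac n5.\tag{2}$$

The first bound follows from $\prod_i(1-x_i(c))\ge1-\sum_ix_i(c)$. The second follows from the AM–GM inequality and $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$.

Our examples begin with a tiny discrepancy caused by distant disagreements, and then reshape it using agreements. Fix a positive sequence $\tau_h\to0$.

**Definition 8.** A *signal* with data $(p,u)$ is a sequence of instances with non-frozen roots, indexed by $h$, along which
$$\mathrm{dist}(\rho,\Delta)\to\infty,\qquad \pi_\rho,\pi'_\rho\to p,\qquad(\pi_\rho-\pi'_\rho)/\tau_h\to u.$$
It has *type $(m,A)$* if $u=A(\mathbf 1_S-\mathbf 1_{S'})$ for disjoint $m$-element sets $S,S'$ and some $A>0$, and $p$ is constant on $S\cup S'$. It is *$n$-flat* if, moreover, $p$ is uniform on a set of $n$ colors containing $S\cup S'$.

For $1\le m\le\min(d,q/2)$ there is a simple example. Freeze $m$ children of one vertex at depth $h$, to the colors of $S$ under $\eta$ and to those of $S'$ under $\eta'$. Freeze nothing else. Each step from that vertex towards the root maps a marginal $x$ to $(\mathbf 1-x)/(q-1)$. After exchanging $\eta$ and $\eta'$ for alternate $h$, we obtain a $q$-flat signal of type $(m,1)$, with $\tau_h=(q-1)^{-h}/(q-m)$. We call it the *path signal*.

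A *copy* of a signal is obtained by permuting the colors and possibly exchanging $\eta$ with $\eta'$. The exchange negates $u$.

Given a set $L$ and $t\le|L|-s$ signals, we *join* them with list $L$ by creating a new root with the following children:

- the roots of the $t$ signals;
- $q-|L|$ children frozen, in both assignments, to the colors outside $L$;
- $|L|-s-t$ children whose subtrees contain no frozen vertex.

There are $d$ children in total. Those of the last kind have uniform marginals and cancel in (1). We complete the tree with non-frozen vertices, which changes no marginal.

Let the joined signals have data $(p_i,u_i)$. The new $p$ is given by (1) with inputs $p_i$. Since (1) is smooth, the new $u$ is given by its derivative. After exchanging $\eta$ and $\eta'$ to remove a minus sign, this reads
$$u(c)=p(c)\Big(X(c)-\sum_ap(a)X(a)\Big),\qquad X(c):=\sum_i\frac{u_i(c)}{1-p_i(c)}.\tag{3}$$

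Copies of a signal $\Sigma$ are said to be *built from $\Sigma$ in $0$ levels*. A copy of a join of signals built from $\Sigma$ in $k$ levels is *built from $\Sigma$ in $k+1$ levels*. To rule out all norms at once, it suffices to reproduce a signal with a larger amplitude.

**Observation 9.** *Suppose that a signal with data $(p',Au)$, where $A>0$ and $u\ne0$, is built in $k$ levels from one with data $(p,u)$. Then $\kappa_k(N)\ge A$ for every norm $N$.*

*Proof.* Let $N^*(x)$ be the maximum of $N$ over all coordinate permutations of $x$. The set of instances is closed under color permutations, so $\kappa_k(N^*)\le\kappa_k(N)$. At each vertex of depth $k$, the difference of marginals divided by $\tau_h$ is zero or tends to a permutation of $\pm u$. Letting $h\to\infty$ gives $AN^*(u)\le\kappa_k(N^*)N^*(u)$. ∎

**Observation 10** (Restriction)**.** *Take a signal of type $(m,A)$. Let $L$ be a set of $n>s$ colors on which $p$ is constant, meeting each of $S,S'$ in $m'\ge1$ colors. Joining $n-s$ identical copies with list $L$ gives an $n$-flat signal of type $(m',A')$ with $A'\ge(1-s/n)A$. If $n=q$, then $A'=\lambda A$.*

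Indeed, if $p=p_0$ on $L$, then (3) gives $A'=(n-s)A/(n(1-p_0))$.

### 3.1 The four main lemmas

The first lemma raises the amplitude while concentrating the discrepancy on fewer colors.

**Lemma 11** (Focusing)**.** *Let $s\le m\le q/12$. From a signal of type $(10m,A)$ one can build, in two levels, a signal of type $(m,A')$ with $A'\ge1.39\,(1-\frac s{2m})A$.*

Focusing alone does not rule out every norm, because it changes the shape of $u$. The second lemma enlarges $S$ and $S'$. It loses little amplitude, at the price of shrinking the list.

**Lemma 12** (Spreading)**.** *Let $b\ge\max(2m,100s)$ be an integer, let $n=5000b$, and assume $n+b\le q$. From an $n$-flat signal of type $(4m,A)$ one can build, in two levels, a $5b$-flat signal of type $(5m,A')$ with $A'\ge0.973A$.*

Eleven spreading steps enlarge the sets by more than one focusing step shrinks them, and the net change in amplitude is a gain. Lists can shrink from size $q$ to size about $s$, which leaves room for order $\ln(1/\varepsilon)$ such rounds.

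The third lemma shows that the total gain is at most polynomial in $1/\varepsilon$. Its proof adapts the potential argument of [2], keeping track of the dependence on $q$ and $d$.

**Lemma 13.** *If $s\ge12$, then $\kappa_k(L^2)^2\le160\,\varepsilon^{-1}e^{-(k-1)\varepsilon/12}$ for all $k\ge1$.*

The last lemma determines the influence without agreements up to an absolute constant. The rate $\lambda$ comes from linearizing (1) at the uniform distribution; see [6] for the Potts analogue. What we need is the prefactor.

**Lemma 14.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold when $\varepsilon\le\varepsilon_0$.*

*(a) $I_{\rm w}(\ell)=O(\sqrt\varepsilon\,\lambda^\ell/q)$ for all sufficiently large $\ell$.*

*(b) There is a $q$-flat signal of type $(\lfloor q/2\rfloor,1)$ with $\tau_h\ge\sqrt\varepsilon\,\lambda^h/(3q)$, whose $h$-th instance has height $h$ and has only leaves frozen.*

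We now derive Theorems 4 and 6 from these lemmas.

*Proof of Theorem 4.* For (a), we may assume that $\varepsilon$ is below a small absolute constant, by decreasing $c_0$. Let $j\ge1$ be the largest integer with $10^{44j}s\le q$, and set
$$m_0=100\cdot4^{11j}s,\qquad m_1=100\cdot5^{11j}s,\qquad n_0=2\cdot1000^{11j}m_1.$$
Then $2n_0\le q$. Also $m_1\ge10^jm_0$, since $(5/4)^{11}>10$.

Fix $r\ge0$. Starting from the path signal of type $(m_0,1)$, perform the following steps.

1. Restrict $r$ times with $L=[q]$. This multiplies the amplitude by $\lambda^r$.
2. Restrict to $n_0$ colors containing $S\cup S'$. The factor is at least $0.99$.
3. Apply Lemma 12 a total of $11j$ times, so that the sets reach size $m_1$. In each application $m$ and $b$ are integers with $b\ge2m_1/5\ge2m\ge200s$, so the hypotheses hold.
4. Restrict to $10^jm_0$ colors from each set. The factor is at least $0.99$.
5. Apply Lemma 11 a total of $j$ times. Here $m\ge100s$, so each factor is at least $1.39\cdot0.995$.

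After these $r+24j+2$ levels, the sets again have size $m_0$. Since $0.973^{11}\cdot1.39\cdot0.995>1.02$, Observation 9 gives
$$\kappa_{r+24j+2}(N)\ge0.98\cdot1.02^j\lambda^r\quad\text{for every norm }N.\tag{4}$$

Suppose that $\kappa_k(N)<1$. Choose $0\le r<k$ so that $k$ divides $r+24j+2$. By submultiplicativity, the left side of (4) is then less than $1$. Since $\ln(1/\lambda)\le2\varepsilon$, we get $2\varepsilon k\ge j\ln1.02+\ln0.98$. As $j=\Theta(\ln(1/\varepsilon))$, this proves (a).

Part (b) is immediate from Lemma 13.

Finally, $\varepsilon^{-1}\ln(1/\varepsilon)$ is decreasing, and it has order $k$ when $\varepsilon$ has order $\ln k/k$. We have $q/d=1/(1-\varepsilon)$, and for large $d$ the range $q>2d$ is covered by Theorem 3 and submultiplicativity. This gives the estimate for $\alpha_k$. ∎

*Proof of Theorem 6.* Since $I_{\rm s}\ge I_{\rm w}$, we may assume $\varepsilon\le\varepsilon_0$. Lemma 14 then gives the estimate for $I_{\rm w}$, because $I_{\rm w}(h)\ge(1-o(1))\tau_h$.

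Let $j$ be the largest integer with $10^js\le q/2$. Restrict the signal of Lemma 14(b) to $10^js$ colors from each set, and then apply Lemma 11 a total of $j$ times. In $2j+1$ levels we obtain a signal of type $(s,A)$ with
$$A\ge\frac12\cdot1.39^j\prod_{i\ge0}\Big(1-\frac{10^{-i}}2\Big)=\Omega(\varepsilon^{-1/7}),$$
since $1.39>10^{1/7}$. Its $h$-th instance has height $h+2j+1$ and has disagreements only at leaves. Hence, for large $\ell$,
$$I_{\rm s}(\ell)\ge\tfrac12A\,\tau_{\ell-2j-1}=\Omega\big(\varepsilon^{-1/7}\sqrt\varepsilon\,\lambda^\ell/q\big)=\Omega\big(\varepsilon^{-1/7}I_{\rm w}(\ell)\big).\qquad∎$$

## 4 Reshaping a discrepancy: proofs of Lemmas 11 and 12

*Proof of Lemma 11.* The first level uses an unbalanced list, so that the mean subtracted in (3) nearly doubles the discrepancy on a small set.

Choose $T\subset S$ with $|T|=m$, and join $11m-s$ identical copies with list $T\cup S'$. The new marginal is uniform on these $11m$ colors. The mean of $\mathbf 1_T-\mathbf 1_{S'}$ under it is $-9/11$. By (3), the new signal $\Sigma$ has
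$$u=B\,(10\cdot\mathbf 1_T-\mathbf 1_{S'}),\qquad B\ge\frac2{11}\Big(1-\frac s{11m}\Big)A.$$

The second level restores the symmetry. Choose an $m$-element set $T'$ disjoint from $T\cup S'$. Let $\Sigma'$ be the copy of $\Sigma$ obtained by swapping $T$ with $T'$ and exchanging $\eta$ with $\eta'$. Put $t=6m-s$, and join $t$ copies of $\Sigma$ and $t$ copies of $\Sigma'$ with list $T\cup T'\cup S'$. This is allowed since $2t\le12m-s$.

Let $w=(1-\frac1{11m})^t$. The product in (1) equals $w$ on $T\cup T'$ and $w^2$ on $S'$. So each color of $T\cup T'$ has marginal $1/(m(2+10w))$.

The contributions of $\Sigma$ and $\Sigma'$ to $X$ cancel on $S'$. Hence $X$ is a multiple of $\mathbf 1_T-\mathbf 1_{T'}$ with coefficient at least $10tB$, and its mean is zero. Since $w\le e^{-6/11}e^{s/(11m)}$, we obtain a signal of type $(m,A')$ with
$$A'\ge\frac{10tB}{m(2+10w)}\ge\frac{60}{11(1+5e^{-6/11})}\Big(1-\frac s{11m}\Big)\Big(1-\frac s{6m}\Big)e^{-s/(11m)}A.$$
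The leading constant is $1.399\ldots$, and the product of the next three factors is at least $1-s/(2m)$. ∎

*Proof of Lemma 12.* Choose disjoint sets of colors $B_1,\dots,B_5$ of size $b$ and $R$ of size $n-4b$. Inside each $B_i$, choose disjoint $m$-element sets $T_i,T_i'$. Let $B,T,T'$ be the respective unions over $i$.

For each $i$, take $n/5$ copies of the signal, permuted so that the marginal is uniform on $R\cup(B\setminus B_i)$ and the two sets are $T\setminus T_i$ and $T'\setminus T'_i$. Join these $n$ copies with list $R\cup B$, which has $n+b\ge n+s$ colors.

Let $w=(1-1/n)^{n/5}\le e^{-1/5}$. The product in (1) equals $w^4$ on $B$ and $w^5$ on $R$. So every color of $B$ has the same marginal,
$$\frac1{5b+(n-4b)w}\ge\frac1{n(0.001+e^{-1/5})}.$$
The vector $X$ is a multiple of $\mathbf 1_T-\mathbf 1_{T'}$ with coefficient at least $4nA/5$, and its mean is zero. The join therefore has type $(5m,A_1)$ with
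$$A_1\ge\frac{0.8A}{0.001+e^{-1/5}}\ge0.9759A.$$

Now restrict to $B$. By Observation 10, the result is $5b$-flat and its amplitude is at least $(1-\frac s{5b})A_1\ge0.998A_1\ge0.973A$. ∎

## 5 Contraction over many levels: proof of Lemma 13

We may assume that the root is not frozen. Consider the vertices of depth at most $k$ that are connected to the root by a path of non-frozen vertices. Each such $v$ has the same list $L_v$ under $\eta$ and $\eta'$. Put $n_v=|L_v|$ and $M_v=5/n_v\le1/2$. Let $B$ be the maximum of $\|\pi_v-\pi_v'\|_2$ at depth $k$.

For $r\in[0,1]$, set $x_v=r\pi_v+(1-r)\pi'_v$ at depth $k$, and define $x_v$ at smaller depths by (1). A dot denotes the derivative in $r$. For $v$ of depth less than $k$, Observation 7 shows that $0<x_v(c)\le M_v$ on $L_v$. For these $v$, define
$$F_v=\sum_{c\in L_v}\frac{\dot x_v(c)^2}{x_v(c)},\qquad G_v=\frac{F_v}{(1-M_v)^3}.$$

Let $i$ range over the $t$ non-frozen children of $v$, and put $X(c)=\sum_i\dot x_i(c)/(1-x_i(c))$. Differentiating (1) as in (3) shows that $F_v$ is the variance of $X$ under $x_v$. Hence
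$$F_v\le\sum_cx_v(c)X(c)^2.\tag{5}$$
At depth $k-1$, this gives $F_v\le(5/n_v)(2tB)^2\le20qB^2$, and so $G_v\le160qB^2$.

Now let $v$ have depth at most $k-2$, and put $y_c=\sum_ix_i(c)$. By the Cauchy–Schwarz inequality,
$$X(c)^2\le y_c\sum_{i:\,c\in L_i}\frac{\dot x_i(c)^2}{x_i(c)(1-M_i)^2}.$$
Also $x_v(c)y_c\le y_ce^{-y_c}/Z\le1/(eZ)$. Substituting in (5), and then using (2) and $y\le e^{y-1}$, we get
$$F_v\le\frac{\sum_i(1-M_i)}{eZ}\max_iG_i\le\exp\Big(\frac{\sum_i(1-M_i)+\sum_i(1+M_i)}{n_v}-2\Big)\max_iG_i\le e^{-2s/n_v}\max_iG_i.$$
We have $(1-M_v)^{-3}\le e^{23/n_v}$ and $2s-23\ge s/12$. Therefore $G_v\le e^{-\varepsilon/12}\max_iG_i$.

The entries of $x_\rho$ are at most $1/s$, so
$$\|\dot x_\rho\|_2^2\le G_\rho/s\le160\,\varepsilon^{-1}e^{-(k-1)\varepsilon/12}B^2.$$
Taking square roots and integrating over $r$ completes the proof. ∎

## 6 Influence without agreements: proof of Lemma 14

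Since $q\ge2/\varepsilon_0$, we may assume that $q$ exceeds any given absolute constant.

*Proof of (a).* Following Jonasson [7], we analyze two levels at a time. For $\ell\ge3$, let $D_\ell>0$ be the maximum of $\ln(\pi_\rho(b)/\pi_\rho(a))$ over all colors $a,b$ and all colorings of the leaves of the tree of height $\ell$. By Observation 7, the children of the root have marginals at most $5/q$. Hence $D_\ell\le-d\ln(1-5/q)\le10$.

Every entry of $\pi_\rho$ lies in $[e^{-D_\ell}/q,\,e^{D_\ell}/q]$, so $I_{\rm w}(\ell)=O(D_\ell/q)$. We claim that, for absolute constants $c_1,C_1>0$,
$$D_{\ell+2}\le\lambda^2D_\ell\exp\big(C_1\varepsilon D_\ell-c_1D_\ell^2\big).\tag{6}$$

Write $D=D_\ell$ and $J=[e^{-D}/q,\,e^D/q]\subset(0,1/2]$. Let $v$ be a child of the root in the tree of height $\ell+2$, and let $x_1,\dots,x_d$ be the marginals of its children. Put
$$\psi(x)=-\ln(1-x),\qquad y_c=\sum_i\psi(x_i(c)),\qquad y^*=d\,\psi(1/q),\qquad z_c=\ln(y_c/y^*).$$
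Then $\pi_v(c)$ is proportional to $e^{-y_c}$, and $1-\varepsilon\le y^*\le1$. We need two estimates.

First, the function $E(x)=x\psi'(x)/\psi(x)$ extends smoothly to $[0,1/2]$, takes values in $[1,2]$ there, and satisfies $y^*E(1/q)=\lambda$. Let $D'=D\max_JE$. Since $E$ is the derivative of $\ln\psi$ with respect to $\ln x$, for all colors $a,b$ we have
$$|z_a|\le D',\qquad|z_a-z_b|\le D',\qquad D\le D'\le2D,\qquad y^*D'=\lambda D\,(1+O(D/q)).\tag{7}$$

Second, fix $a\ne b$. The entries of $x_i$ sum to $1$ and equal $1/q+O(D/q)$. Taylor expansion therefore gives
$$\sum_{c\ne a,b}\big(\psi(x_i(c))-\psi(1/q)\big)=O(D/q).$$
So the average of $y_c$ over $c\ne a,b$ is $y^*+O(D/q)$. By Jensen's inequality,
$$R:=\sum_{c\ne a,b}e^{-y_c}\ge(q-2)e^{-y^*}(1-O(D/q)).$$

Suppose that $y_a\le y_b$. For $y\in[y_a,y_b]$ we have $|y-y^*|=O(D)$, and hence $R+e^{-y}\ge(q-1)e^{-y^*}(1-O(D/q))$. Substituting $y=y^*e^z$, we obtain
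$$\ln\frac{1-\pi_v(b)}{1-\pi_v(a)}=\int_{y_a}^{y_b}\frac{e^{-y}\,dy}{R+e^{-y}}\le(1+O(D/q))\frac{y^*}{q-1}\int_{z_a}^{z_b}e^{z-y^*(e^z-1)}\,dz.\tag{8}$$

For $|z|\le D'\le20$, the last exponent satisfies
$$z-y^*(e^z-1)=-(e^z-1-z)+(1-y^*)(e^z-1)\le-c_2z^2+O(\varepsilon D)$$
with an absolute constant $c_2>0$. The integral of $e^{-c_2z^2}$ over an interval of length at most $D'$ is at most its integral over $[-D'/2,D'/2]$. Since $D\le D'\le20$, this is at most $D'e^{-c_1D^2}$.

By (7) and $1/q\le\varepsilon$, the left side of (8) is thus at most
$$\frac{\lambda D}{q-1}\exp(C_1\varepsilon D-c_1D^2).$$
This bound also holds when $y_a>y_b$, since the left side is then negative. Summing over the $d$ children $v$ of the root proves (6).

It remains to solve the recurrence. Fix $\ell_0\in\{3,4\}$ and put $a_j=1/D_{\ell_0+2j}$. Assume that $C_1^2\varepsilon^2\le c_1$. From (6) and $e^x\ge1+x$,
$$\lambda^4a_{j+1}^2\ge a_j^2-2C_1\varepsilon a_j+2c_1\ge(a_j-C_1\varepsilon)^2+c_1.$$
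By the triangle inequality in $\mathbb R^2$, the numbers $b_j=\lambda^{2j}a_j$ satisfy
$$b_{j+1}\ge\sqrt{b_j^2+c_1\lambda^{4j}}-C_1\varepsilon\lambda^{2j}.$$
For $a\ge0$, the map $x\mapsto\sqrt{x^2+a}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Induction therefore gives
$$b_j\ge\Big(c_1\sum_{i<j}\lambda^{4i}\Big)^{1/2}-C_1\varepsilon\sum_{i<j}\lambda^{2i}.$$
Hence $\liminf_j b_j\ge\sqrt{c_1/(4\varepsilon)}-2C_1$, which is $\Omega(\varepsilon^{-1/2})$ when $\varepsilon_0$ is small. So $D_\ell=O(\sqrt\varepsilon\,\lambda^\ell)$ for large $\ell$. ∎

*Proof of (b).* Let $S,S'$ be disjoint sets of $m=\lfloor q/2\rfloor$ colors, and put $\delta=2m-q\in\{0,-1\}$. In the tree of height $h$, let $\eta$ freeze $q-m\le d$ children of each vertex of depth $h-1$ to the colors outside $S$. Let $\eta'$ be the image of $\eta$ under a swap of $S$ with $S'$.

Under $\eta$, the marginal at depth $h-1-i$ equals $(z_i+1)/(qz_i+\delta)$ on $S$ and $(z_i-1)/(qz_i+\delta)$ elsewhere. Here $z_0=1$, and (1) gives
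$$\operatorname{arcoth}z_{i+1}=-d\,\operatorname{arcoth}\big((q-1)z_i+\delta\big).$$
Using $\operatorname{arcoth}y\ge1/y$ for $y>1$ and $\coth^2x\le1+x^{-2}$, we get
$$|z_{i+1}|\le\sqrt{(|z_i|/\lambda+1/d)^2+1}\le\sqrt{z_i^2/\lambda^2+1}+1/d.$$
The same induction as in (a), with the inequalities reversed, yields
$$\lambda^i|z_i|\le(1-\lambda^2)^{-1/2}+\frac\lambda{d(1-\lambda)}\le\sqrt{2/\varepsilon}+1\le\frac3{\sqrt\varepsilon}.$$

After exchanging $\eta$ and $\eta'$ if necessary, $\pi_\rho-\pi'_\rho=\tau_h(\mathbf 1_S-\mathbf 1_{S'})$ with
$$\tau_h=\frac2{|qz_{h-1}+\delta|}\ge\frac{\sqrt\varepsilon\,\lambda^h}{3q}.$$
Both marginals are averages of marginals with all leaves frozen, so by the proof of (a) they tend to the uniform distribution. ∎

## 7 Proof of Theorem 3

Write $\alpha=q/d$ and $\theta=\theta(\alpha)$, so that $\alpha-1=s/d$.

*Proof of (a).* We construct a tree on which the estimates of [4] are simultaneously tight. Two colors are made as unlikely as possible at every child, while the other colors are balanced across the children. A similar balanced arrangement appears as an extremal case in [5, Lemma 7].

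Let $K$ be a set of $s$ colors containing $1$ and $2$. Joining no signals with list $K$ gives a signal with $p$ uniform on $K$ and $u=0$. With list $[q]$, join $d-1$ of these and one path signal having $S=\{1\}$ and $S'=\{2\}$. Call the result $\Sigma_K$.

By (3), its discrepancy $u$ is a nonzero multiple of $\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$. With $w=(1-1/s)^{d-1}$, its marginal equals
$$y:=\frac w{d+sw}\ \text{ on }K,\qquad\frac1{d+sw}\ \text{ outside }K.$$
Both values are at most $1/d$. Since $1/w\ge e^{(d-1)/s}$ and $\theta\le e^{-d/s}$,
$$dy=\frac1{\alpha-1+1/w}\le e^{1/s}\theta\le\theta+\frac2se^{-d/s}\le\theta+\frac1d.\tag{9}$$

Choose $K_1,\dots,K_d$ so that the sets $K_i\setminus\{1,2\}$ are consecutive blocks of length $s-2$ in the cyclic order on $\{3,\dots,q\}$. The numbers of blocks containing any two of these colors differ by at most one. Join the copies $\Sigma_{K_1},\dots,\Sigma_{K_d}$ with list $[q]$, and let $p_1,\dots,p_d$ be their marginals.

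For $c\ge3$, the sums $\sum_ip_i(c)$ differ from one another by at most $1/d$. Their average is $(d-2dy)/(q-2)\ge(d-2)/q$. Each sum is therefore at least $1/\alpha-3/d$, and the normalizer in (1) satisfies
$$Z\le2+qe^{-1/\alpha+3/d}\le qe^{-1/\alpha+9/d}.$$

Colors $1$ and $2$ both have marginal $(1-y)^d/Z$ at the root. By (3), the new discrepancy is $Au$, where
$$A=\frac{d(1-y)^{d-1}}Z\ge\frac{de^{-dy}}Z\ge e^{-10/d}\,\Phi(\alpha).$$
The first inequality uses $y\le1/d$, and the second uses (9). Observation 9 completes the proof. ∎

In this example, neither the root nor any of its children has a frozen child. So the obstruction remains even if the norm used at a vertex may depend on its list and on its number of frozen children.

*Proof of (b).* This is the argument of [4] with the error terms made explicit. We may assume that the root is non-frozen and has $t\ge1$ non-frozen children. Let $\gamma_c$ be the fraction of these children whose list contains $c$. For $r\in[0,1]$, let $x^{(r)}$ be the output of (1) on the inputs $r\pi_i+(1-r)\pi_i'$. We use two results of [4], valid for $q\ge d+2$.

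- [4, Lemmas 10 and 11]: If $\mathrm{dist}(\rho,\Delta)\ge3$, then
$$\|\pi_\rho-\pi'_\rho\|_2\le\frac t{1-1/s}\,\max_{r,c}\frac{x^{(r)}(c)(1+\gamma_c)}2\,\max_i\|\pi_i-\pi'_i\|_2.$$
- [4, Lemma 13]: Every color in the list of a non-frozen internal vertex has marginal at least $y_0:=w_0/(d+sw_0)$, where $w_0=(1-1/s)^d$.

We have $e^{d/s}\le1/w_0\le e^{d/s+d/s^2}$ and $s\ge d/2$. Hence $\theta-O(1/d)\le dy_0\le\theta\le1/3$.

The product in (1) for color $c$ is at most $e^{-ty_0\gamma_c}$. The function $(1+\gamma)e^{-ty_0\gamma}$ is increasing on $[0,1]$, because $ty_0\le1/3$. Put $z=t/(t+s)\le2/3$. By (2), $Z\ge(t+s)e^{-z-1/s}$. Therefore
$$\kappa_1(L^2)\le e^{O(1/d)}\max_{0<t\le d}g(t),\qquad g(t):=z\,e^{z-ty_0}.$$
Since $t(\ln g)'(t)=1-z^2-ty_0\ge5/9-1/3>0$, the maximum is $g(d)\le e^{O(1/d)}\Phi(\alpha)$. ∎

*The threshold.* The function $x+e^{1/x}$ decreases on $(0,1]$, so $\theta$ increases on $(1,2]$. On that interval,
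$$(\ln\Phi)'\le-\frac1\alpha-\frac1{\alpha^2}\le-\frac34.$$
Thus $\ln\Phi(q/d)\ge3\beta/(4d)$ when $q\le\alpha^\star d-\beta$, and $\ln\Phi(q/d)\le-3\beta/(4d)$ when $\alpha^\star d+\beta\le q\le2d$. For $\beta>4C/3$, parts (a) and (b) settle these two ranges.

For $\alpha>2$, part (b) gives $\kappa_1(L^2)\le e^{C/d+1/2}/\alpha$. This is less than $1$ if $d\ge6C$. If $d<6C$, then $\alpha\ge\beta/(6C)$, and the bound is less than $1$ once $\beta$ is large enough. This completes the proof of Theorem 3. ∎
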